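# Online Ring-All-Reduce Scheduling on Directed Networks: Ring-Size-Independent Competitive Ratios for Concave Utilities with Polylogarithmic Link Overload

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scheduler for ring-all-reduce training must decide how many workers each job receives, where they run, and how their ring is routed. The GADGET algorithm of Yu et al. makes these decisions online on an arbitrary directed network. Its competitive ratio is $1/(3\Gamma+1)$, where $\Gamma$ is the largest ring size, and its capacity-violation bound can also grow linearly in $\Gamma$. We remove $\Gamma$ from the ratio and make the violation logarithmic in $\Gamma$. Our results are for nondecreasing concave utilities that vanish at zero and $d$ resource types, with $n$ bounding both $\Gamma$ and the network size.

i) We give a randomized polynomial-time scheduler that is $1/(60d+1)$-competitive, respects all server capacities, and overloads links by a factor $O(\log\Gamma\log n)$.

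ii) If servers may also be overloaded by $O(\log(nd))$, the ratio becomes $1/2-\varepsilon$ for any fixed $\varepsilon>0$.

iii) Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$, a polynomial-time scheduler that respects server capacities needs link overload $\Omega(\log n/\log\log n)$ to reach a constant ratio, even when $d=2$ and $\Gamma\le\log n$.

## I. Introduction

In ring-all-reduce (RAR) training, the workers of a job exchange gradients around a directed ring. When many such jobs share a cluster, they compete for links as well as for servers. Yu et al. [1] modeled this as online utility maximization over a directed substrate network, with the size of every ring left to the scheduler.

Their algorithm, GADGET, obtains a $1/(3\Gamma+1)$ fraction of the optimal utility. It may exceed both server and link capacities. Its violation bound depends on how often one ring can reuse a resource, which is up to $\Gamma$ times. Both guarantees therefore weaken as jobs grow. This raises the question we study: *can RAR jobs be scheduled on an arbitrary network with a competitive ratio independent of ring size, and how much extra bandwidth does that take?*

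There are three obstacles. *First*, placing even one job without overload contains the longest directed cycle problem, which is NP-hard to approximate within $n^{1-\varepsilon}$ [5]. *Second*, linear link prices do not prevent a ring from congesting itself, because a cheap ring may cross one link many times. *Third*, self-congestion and contention between jobs multiply under randomized rounding, because a job's ring is accepted or rejected as a whole.

Our contributions, for nondecreasing concave utilities that vanish at zero, are as follows.

- **A ring oracle with an exponential cost guarantee (Theorem 3).** Suppose some congestion-free ring has $\kappa$ workers and linear price at most $B$. We find a ring with at least $\kappa/2$ workers whose cost is $O(\log\Gamma)B$, even though reusing a link is charged exponentially, at rate $\Theta(1/\log\Gamma)$. Neither factor depends on the network size.

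- **Competitive ratios independent of ring size (Theorem 8).** With link overload $O(\log\Gamma\log n)$, we obtain ratio $1/(60d+1)$ with no server violation, or $1/2-\varepsilon$ with logarithmic server overload. The topology is arbitrary, and demands need not be small relative to capacities. If jobs can be throttled, all violations disappear at ratio $\Omega(1/(d\log\Gamma\log n))$ (Corollary 9).

- **A lower bound on overload (Theorem 10).** Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. For link overload $\rho$ up to a small multiple of $\log n/\log\log n$, every polynomial-time scheduler that respects server capacities loses a factor $n^{\Omega(1/\rho)}$.

In particular, for fixed $d\ge2$ and rings of polylogarithmic size, the overload needed for a constant ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log n\log\log n)$, under the same assumption.

Section II reviews related work and Section III gives background. Section IV states the model. Section V develops the scheduler, Section VI proves the lower bound, and Section VII concludes.

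## II. Related Work

The closest work is GADGET [1], which to our knowledge has the best published guarantee for this model. It combines a greedy rule over time with the virtual network embedding method of Rost and Schmid [2]. We keep the greedy rule and replace the embedding step. Our embedding uses the fact that the workers of a job are interchangeable, so the order of the ring is free. Later work studies makespan under contention for fixed ring sizes [3] and defragmentation by migration [4].

Finding a short closed walk through many vertices is the directed $k$-tour problem, a close relative of directed orienteering. Polylogarithmic approximations appear in [6], [7], and constant factors were recently announced in [8]. These problems measure total length and have no link capacities. Our relaxation and our use of splitting-off follow this line of work, especially [6]. Merging components by repeated cycle covers goes back to Frieze, Galbiati and Maffioli [10].

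The nearest precedent for our exponential guarantee is the work of Guo et al. [9] on degree-bounded directed Steiner trees. They bound an exponential moment at rate $\Omega(1/\log n)$ in quasi-polynomial time. For rings, we obtain rate $\Omega(1/\log\Gamma)$ in polynomial time.

We also use approximate dual separation [16] and randomized rounding with alterations [17], [18]. Our lower bound starts from the hardness of directed routing [11], [12]. It forces routes by using vectors in convex position, an idea from Behrend [19] and Hesse [20].

## III. Rings and Closed Walks: A Primer

**1) Ring-all-reduce.** Each worker sends to its successor in the ring. The amount it sends per iteration is less than twice the gradient size, whatever the ring size. Accordingly, a job reserves a fixed bandwidth on each hop. Iteration time is a term inversely proportional to this bandwidth plus terms independent of it [1, Eq. (1)].

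**2) Closed walks.** The routes of all hops of a ring concatenate to a closed walk. Conversely, suppose a closed walk passes through every server that hosts a worker. Order these servers by first visit, make co-located workers consecutive, and shorten each hop to a simple path. This gives a ring that uses no link more often than the walk does.

We write $m_e(W)$ and $m_v(W)$ for the number of times a closed walk $W$ uses link $e$ or vertex $v$. A single vertex counts as a closed walk and as a simple cycle.

**3) Splitting-off.** A directed multigraph is *Eulerian* if every vertex has equal in-degree and out-degree.

**Theorem 1 (Frank [13], Jackson [14]).** *Let $v$ be a vertex of an Eulerian directed multigraph, with no loop at $v$. The arcs entering $v$ can be paired with those leaving $v$ so that the following holds. Replacing each pair $(u,v),(v,u')$ by $(u,u')$ and deleting $v$ preserves the maximum number of arc-disjoint paths between every ordered pair of remaining vertices.*

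## IV. System Model and Problem Formulation

We use the model of [1], with capacities imposed link by link as in its embedding formulation.

**1) Resources.** The substrate is a loopless directed graph $G=(V,E)$ with link capacities $c_e>0$. Some nodes are servers, and any node can forward traffic. Server $s$ has capacity $C_s^r$ for each of $d$ resource types $r$.

Job $i\in\mathcal I$ is revealed in its arrival slot and can run in that slot and all later ones. Each of its workers needs $l_i^r$ units of resource $r$. It can use at most $N_i$ workers per slot. Its resource budgets allow at most $F_i$ worker-slots in total, where $F_i$ is an integer. Put
$$\Gamma=\max\{2,\max_iN_i\},\qquad n=\max\{|V|,|E|,\Gamma\}.$$

**2) Topology.** In each slot, a running job $i$ receives $y_{is}$ workers on each server $s$ and a closed walk $W_i$ through all servers with $y_{is}>0$. Its per-hop bandwidth is $b_i>0$. The constraints are
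$$\sum_s y_{is}\le N_i,\qquad \sum_i l_i^ry_{is}\le C_s^r,\qquad \sum_i b_i\,m_e(W_i)\le\rho\, c_e. \tag{1}$$
We call $\rho$ the *link overload*. An allocation is *feasible* if it satisfies (1) with $\rho=1$. Server overload is defined in the same way. As in [1], allocations may change freely between slots.

**3) Objective.** If job $i$ receives $Z_i\le F_i$ worker-slots by the horizon $T$, it earns $\mu_i(\zeta_iZ_i)$. Here $\zeta_i>0$ is its per-worker efficiency, and $\mu_i$ is nondecreasing and concave with $\mu_i(0)=0$. The goal is to maximize total utility.

A scheduler is $\phi$-*competitive* if, on every fixed input, its expected utility is at least $\phi$ times that of the best feasible offline schedule. Polynomial time means time per slot polynomial in the input length and $\Gamma$.

## V. Solution Approach

### A. Basic Idea

We first reduce the online problem to a single slot. Within a slot, we solve a linear program over rings whose link constraints bound *exponential moments* of the load. Independent rounding then gives small overload directly.

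The main task is to generate rings for this program. A fractional ring visits different vertices to very different extents $z_v$. We decompose it into closed walks and sample each walk at its fractional weight *divided by the largest $z$-value on it*. This scaling keeps the expected load bounded at every vertex. It also almost preserves expected value, because workers that are collected with low probability become attached to a vertex with a proportionally larger $z$-value. Each round doubles the number of servers in every surviving partial ring away from the root, so $\lceil\log_2\Gamma\rceil$ rounds suffice.

Throughout, set
$$J=\lceil\log_2\Gamma\rceil,\qquad \sigma=1+\frac1{4J},\qquad \Lambda=256J.$$

### B. Reduction to One Time-Slot

Let $U_i(Z)=\mu_i(\zeta_i\min\{Z,F_i\})$. Suppose job $i$ has received $Z_{it}$ worker-slots before slot $t$. Its gain from $k$ workers is
$$f_{it}(k)=U_i(Z_{it}+k)-U_i(Z_{it}).$$
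This function is nondecreasing and concave, and $f_{it}(0)=0$. Workers beyond the budget can be removed without loss.

Let $\mathrm{OPT}_t$ be the largest total gain of a feasible allocation in slot $t$. The next lemma is the standard locally greedy bound [15], also used in [1].

**Lemma 2.** *If the expected gain in each slot, given the past, is at least $\phi\,\mathrm{OPT}_t$, then the scheduler is $\phi/(1+\phi)$-competitive.*

*Proof.* Let $Z_i$ be the scheduler's final totals, and let $k^*_{it}$ be the worker counts of an optimal schedule. Monotonicity and concavity give
$$\mathrm{OPT}\le\sum_iU_i\Big(Z_i+\sum_tk_{it}^*\Big)\le\mathrm{ALG}+\sum_{t,i}f_{it}(k^*_{it})\le\mathrm{ALG}+\sum_t\mathrm{OPT}_t.$$
Taking expectations gives $\mathrm{OPT}\le(1+1/\phi)\,\mathbb E[\mathrm{ALG}]$. ∎

### C. Growing One Ring

Let $D$ be a loopless directed graph on $\nu$ vertices, with integer weights $w_v\ge0$ and prices $p_v\ge0$. The *weight* of a walk is the total weight of its distinct vertices. The *price* of a simple path or cycle is the total price of its vertices.

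**Theorem 3 (Ring Oracle).** *Let $1\le\kappa\le\Gamma$ and $B>0$. Suppose $D$ has a simple cycle of weight at least $\kappa$ and price at most $B$. There is an algorithm that, with probability at least $1-\delta$, finds a closed walk $W$ of weight at least $\kappa/2$ satisfying*
$$\sum_vp_v\big(\sigma^{m_v(W)}-1\big)<\Lambda B,\qquad \sigma^{m_v(W)}\le1+\Lambda\nu\quad\text{for all }v. \tag{2}$$
*Its running time is polynomial in the input length, $\Gamma$ and $\log(1/\delta)$.*

We prove the theorem in the rest of this subsection.

**1) Preprocessing.** Add $B/\nu$ to every price and put $B'=2B$. From now on $p$ denotes the new prices, so the promised cycle has price at most $B'$. Define
$$\operatorname{cost}(W)=\sum_vp_v(\sigma^{m_v(W)}-1).$$
It suffices to achieve $\operatorname{cost}(W)<128JB'=\Lambda B$. Since every new price is at least $B/\nu$, this implies both parts of (2).

If some vertex has $w_v\ge\kappa/2$ and $p_v\le B'$, return it. Otherwise, try every vertex as the root $o$. We analyze a choice of $o$ on the promised cycle. Retain only vertices that have paths of price at most $B'$ both to and from $o$. Every retained vertex has weight below $\kappa/2$.

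On the retained graph, find a circulation $x\ge0$ such that, with $z_v=x(\delta^+(v))$,
$$\begin{gathered}
z_o=1,\qquad \sum_vw_vz_v\ge\kappa,\qquad \sum_vp_vz_v\le B',\\
x(\delta^+(X))\ge z_v\quad\text{whenever }v\in X,\ o\notin X.
\end{gathered}\tag{3}$$
Here $\delta^+(X)$ is the set of arcs leaving $X$. The promised cycle satisfies (3), and minimum cuts separate the last family of constraints. So a solution can be found in polynomial time. Taking $X$ to be all vertices except $o$ shows that $z_v\le1$. Discard vertices with $z_v=0$.

**2) Fractional pairing.** The next lemma supplies the walks from which we sample.

**Lemma 4.** *Given a vertex set $A\ni o$, one can find in polynomial time closed walks $P$ with coefficients $\xi_P>0$ such that:*

*(a) $\sum_P\xi_Pm_v(P)\le z_v$ for every $v$;*

*(b) $\sum_{P\ni a}\xi_P=z_a$ for every $a\in A\setminus\{o\}$;*

*(c) each $P$ contains at least two distinct vertices of $A$ and visits no vertex more than three times.*

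*Proof.* Scale $x$ to an Eulerian multigraph. Apply Theorem 1 to every vertex outside $A$, first deleting its loops, and then undo the scaling. Each $a\in A\setminus\{o\}$ still has out-degree $z_a$. By (3), it also has connectivity $z_a$ to $o$. Hence it has no loop. Delete the loops at $o$.

This shows that $x$ supports a multicommodity flow between distinct vertices of $A$ with two properties. No flow path has an interior vertex in $A$, and each $a\ne o$ sends and receives exactly $z_a$. These conditions form a linear program of polynomial size, so we can compute such a flow without building the multigraph.

Decompose the flow into simple paths. Viewed as arcs on $A$, the paths form a loopless circulation. Decompose that circulation into simple cycles. We obtain polynomially many closed walks satisfying (a) and (b). Each contains at least two vertices of $A$, each exactly once, and consecutive ones are joined by simple paths.

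Suppose a vertex occurs at least four times on such a walk. A vertex of $A$ lies between any two consecutive occurrences. Cut the walk at the first and third occurrences, obtaining two closed walks with the same coefficient. Each has at least two vertices of $A$. Shorten the stretches between consecutive vertices of $A$ to simple paths, and repeat.

These steps preserve (a) and (b). Each original walk produces at most $|A|/2$ pieces, so the process ends with (c). ∎

**3) Merging clusters.** Call a vertex of positive weight a *terminal*. A *cluster* $K$ consists of an anchor vertex $a_K$, a set of terminals, and a set of previously sampled walks. The anchor and the walks form a connected subgraph containing those terminals. Different clusters own different terminals and different sampled walks, although their subgraphs may intersect.

Each sampled walk $P$ receives a charge $\operatorname{ch}(P)$, fixed at the time of sampling. Let $w(K)$ be the total weight of the terminals owned by $K$. Its *profit* is
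$$\pi(K)=w(K)-\lambda\sum_{P\in K}\operatorname{ch}(P),\qquad \lambda=\frac{\kappa}{64JB'}.$$
Also put $z(P)=\max_{v\in P}z_v$ and $\omega=\lceil\ln(8J)\rceil$.

> **Algorithm 1: Cluster Growing.**
>
> Create one singleton cluster for each vertex that is a terminal or the root. The cluster $K_o$ anchored at $o$ is the *root cluster*. Set $Y_v=0$ for all $v$. Repeat the following round $J$ times.
>
> 1. Apply Lemma 4 to the current set $A$ of anchors. Mark $K_o$ *settled* and all other clusters *free*.
> 2. Process the walks $P$ in nonincreasing order of $z(P)$. Sample each independently with probability $\min\{1,\omega\xi_P/z(P)\}$. For each sampled walk, perform Steps 3–5.
> 3. Set $\operatorname{ch}(P)=\sum_vp_v\sigma^{Y_v}(\sigma^{m_v(P)}-1)$. Then add $m_v(P)$ to each $Y_v$.
> 4. If the free clusters anchored on $P$ have total profit below $\lambda\operatorname{ch}(P)$, move to the next walk. Otherwise, combine them with $P$. They are no longer free.
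> 5. If $P$ contains $o$, or the anchor in $A$ of a cluster absorbed by an earlier walk of this round, add the combination to one corresponding settled cluster. Otherwise, make it a new settled cluster, anchored at a vertex of $P$ with $z$-value $z(P)$.
> 6. After all walks are processed, delete the free clusters and merge settled clusters that have the same anchor.

The algorithm preserves the definition of a cluster, and all profits stay nonnegative. By Lemma 4(c), every new settled cluster contains at least two non-root clusters from the previous round. After $J$ rounds, every non-root cluster therefore owns at least $2^J\ge\kappa$ terminals.

**Lemma 5.** *With probability at least $1/(2\nu)$, Algorithm 1 ends with a cluster $K$ such that $w(K)\ge\kappa/2$.*

*Proof.* We track the potential $\Phi=\sum_Kz_{a_K}\pi(K)$. By (3), its initial value is at least $\kappa$.

*Change in one round.* For a non-root cluster $K$ at the start of a round, let $M_K$ be the largest $z(P)$ among the walks through $a_K$ sampled in that round. Set $M_K=0$ if there are none.

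For a sampled walk $P$, let $\Delta_P$ be the total profit examined in Step 4 minus $\lambda\operatorname{ch}(P)$. If $\Delta_P\ge0$, the combination enters a cluster whose anchor has $z$-value at least $z(P)$, by the processing order. Thus the new potential satisfies
$$\Phi'\ge\pi(K_o)+\sum_{P\text{ sampled}}z(P)\max\{0,\Delta_P\}.$$
Each non-root cluster is still free when the first sampled walk through its anchor is processed. Since profits are nonnegative,
$$\Phi'\ge\pi(K_o)+\sum_{K\ne K_o}M_K\pi(K)-\lambda\sum_{P\text{ sampled}}z(P)\operatorname{ch}(P). \tag{4}$$

*Retained value.* Condition on earlier rounds, and let $a=a_K$. For $u\ge0$, define
$$h(u)=\sum_{P\ni a,\ z(P)>u}\frac{\xi_P}{z(P)}.$$
Every walk through $a$ has $z(P)\ge z_a$. Lemma 4(b) therefore gives $h(u)\le1$ and $\int_0^\infty h(u)\,du=z_a$. Independence and concavity give
$$\Pr[M_K>u]\ge1-e^{-\omega h(u)}\ge(1-e^{-\omega})h(u).$$
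Integrating over $u$,
$$\mathbb E[M_K]\ge\Big(1-\frac1{8J}\Big)z_{a_K}. \tag{5}$$

*Charges.* For $m\in\{0,1,2,3\}$ we have
$$\sigma^m-1\le\frac{m(\sigma^3-1)}3\le\frac m{3J}. \tag{6}$$
Every walk through $v$ has $z(P)\ge z_v$. By Lemma 4(a), the expected increase of $Y_v$ in a round, given the past, is at most $\omega$. By independence and (6), the round multiplies $\sigma^{Y_v}$ by at most $e^{\omega/(3J)}$ in conditional expectation. Hence $\mathbb E[\sigma^{Y_v}]\le e^{\omega/3}$ at the end of every round.

Now fix a round and condition on the earlier ones. Whether $P$ is sampled is independent of the value of $Y_v$ when $P$ is reached. That value is at most $Y_v'$, the value at the end of the round. Using (6) and Lemma 4(a),
$$\begin{aligned}
\mathbb E\Big[\sum_{P\text{ sampled}}z(P)\operatorname{ch}(P)\ \Big|\ \text{past}\Big]
&\le\frac{\omega}{3J}\sum_P\xi_P\sum_vp_vm_v(P)\,\mathbb E[\sigma^{Y_v'}\mid\text{past}]\\
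&\le\frac{\omega}{3J}\sum_vp_vz_v\,\mathbb E[\sigma^{Y_v'}\mid\text{past}].
\end{aligned}$$
The unconditional expectation is therefore at most
$$\frac{\omega}{3J}e^{\omega/3}B'\le\frac{e^{\omega-1}}{J}B'\le8B'. \tag{7}$$

*Conclusion.* Applying (4), (5) and (7) in all $J$ rounds gives
$$\mathbb E[\Phi_{\rm final}]\ge\Big(1-\frac1{8J}\Big)^J\kappa-8J\lambda B'\ge\frac{3\kappa}4.$$
The potential never exceeds $\nu\kappa/2$. So $\Phi_{\rm final}\ge\kappa/2$ with probability at least $1/(2\nu)$. In that event, either a non-root cluster remains and has weight at least $\kappa$, or $w(K_o)\ge\pi(K_o)\ge\kappa/2$. ∎

*Proof of Theorem 3.* Repeat Algorithm 1 $O(\nu\log(1/\delta))$ times for each root. With probability at least $1-\delta$, we obtain a cluster $K$ as in Lemma 5. Splice its walks into a single closed walk $W_0$.

Add these walks in the order in which they were sampled. Each increases the cost by at most its charge, because $Y_v$ counts all previously sampled walks. Since $\pi(K)\ge0$,
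$$\operatorname{cost}(W_0)\le\sum_{P\in K}\operatorname{ch}(P)\le64JB'\,\frac{w(K)}\kappa.$$

Traverse $W_0$, counting each terminal of $K$ at its first occurrence. End a segment whenever its count reaches $\kappa/2$. This produces $q\ge1$ segments with counts in $[\kappa/2,\kappa)$ and a remainder below $\kappa/2$. Thus $w(K)<3q\kappa/2$.

The function $m\mapsto\sigma^m-1$ is superadditive, so some segment has cost at most $96JB'$. Close it with a cheapest simple path in $D$ from its last vertex to its first. By preprocessing, this path has price at most $2B'$, and it adds at most one visit to each vertex. The resulting closed walk has cost at most
$$\sigma\cdot96JB'+(\sigma-1)\,2B'<128JB'.\qquad∎$$

### D. Solving the Per-Time-Slot Problem

Fix a slot and write $f_i$ for $f_{it}$. Fix a constant $\varepsilon\in(0,1/6]$.

**1) From rings to simple cycles.** For job $i$, build a graph $D_i$ whose vertices are the servers together with $\min\{\Gamma,\lfloor c_e/b_i\rfloor\}$ copies of each link $e$. It has three kinds of arcs:

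- from a copy of $e$ to a copy of $e'$, when $e$ ends where $e'$ starts;
- from a copy of $e$ to a server $s$, when $e$ ends at $s$;
- from a server $s$ to a copy of $e$, when $e$ starts at $s$.

The graph has $\nu_i\le2n^2$ vertices. Every closed walk in $D_i$ projects to a closed walk in $G$.

Conversely, every ring in a feasible allocation gives a *simple* cycle in $D_i$ through its servers. Shorten its at most $\Gamma$ hops to simple paths, and assign a different copy to each traversal of a link.

**2) The linear program.** Let $u_{is}\le N_i$ be the largest number of workers of job $i$ that fit on server $s$ when it is otherwise empty. A *configuration* $R=(y,W)$ of job $i$ consists of:

- a closed walk $W$ in $D_i$ with $\sigma^{m_v(W)}\le1+\Lambda\nu_i$ for all $v$;
- integers $0\le y_s\le u_{is}$, supported on the servers of $W$, with $|y|=\sum_sy_s\le N_i$.

Define its relative load and its *exposure* on link $e$ by
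$$L_e(R)=\frac{b_i}{c_e}\sum_{v\text{ a copy of }e}m_v(W),\qquad g_e(R)=\frac{b_i}{c_e}\sum_{v\text{ a copy of }e}(\sigma^{m_v(W)}-1).$$
The coefficients $b_i/c_e$ sum to at most one over the copies of $e$. Jensen's inequality and the bound on $m_v(W)$ therefore give
$$\sigma^{L_e(R)}\le1+g_e(R),\qquad \sigma^{L_e(R)}\le1+2\Lambda n^2. \tag{8}$$

Let $\hat f_i(k)=f_i(\min\{4k,N_i\})$. By concavity, $\hat f_i(k)\le4f_i(k)$. Our linear program has variables $q_{iR}\ge0$:
$$\begin{aligned}
\text{Maximize }\ &\sum_{i,R}\hat f_i(|y|)\,q_{iR}\\
\text{subject to }\ &\sum_Rq_{iR}\le1\quad\forall i,\\
&\sum_{i,R}l_i^ry_s\,q_{iR}\le C_s^r\quad\forall s,r,\\
&\frac1\Lambda\sum_{i,R}g_e(R)\,q_{iR}\le1\quad\forall e.
\end{aligned}\tag{9}$$

**Lemma 6.** *A randomized polynomial-time algorithm finds a feasible solution of (9) with expected value at least $(1-\varepsilon)\mathrm{OPT}_t$.*

*Proof.* Let $\alpha_i,\beta_s^r,\gamma_e\ge0$ be the dual variables, and put $\psi_{is}=\sum_r\beta_s^rl_i^r$. The dual minimizes $\sum_i\alpha_i+\sum_{s,r}\beta_s^rC_s^r+\sum_e\gamma_e$ subject to
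$$\alpha_i+\sum_s\psi_{is}y_s+\frac1\Lambda\sum_e\gamma_eg_e(R)\ge\hat f_i(|y|)\quad\forall i,R. \tag{10}$$
We show how to find a violated constraint whenever the dual objective is below $\mathrm{OPT}_t$.

Sum over the jobs of an optimal feasible allocation and use (1). Some job $i$, with ring $(y^*,W^*)$ and $k=|y^*|\ge1$, must satisfy
$$\alpha_i+\sum_s\psi_{is}y_s^*+\sum_e\gamma_e\frac{b_i}{c_e}m_e(W^*)<f_i(k). \tag{11}$$
Let $\kappa=\lceil k/2\rceil$. Let $\tau$ be the $\kappa$-th smallest of the prices $\psi_{is}$ paid by its $k$ workers. At least $\kappa$ of them pay $\tau$ or more, so $\kappa\tau\le\sum_s\psi_{is}y^*_s$. We enumerate all possible triples $(i,k,\tau)$.

In $D_i$, give server $s$ weight $u_{is}$ if $\psi_{is}\le\tau$. Give each copy of link $e$ price $\gamma_eb_i/c_e$. All other weights and prices are zero. By (11), the budget
$$B=f_i(k)-\alpha_i-\kappa\tau$$
is positive, and $D_i$ has a simple cycle of weight at least $\kappa$ and price below $B$.

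Apply Theorem 3. Place $\lceil\kappa/2\rceil\ge k/4$ workers on the positive-weight servers of the returned walk. For this configuration, the left side of (10) is less than
$$\alpha_i+\kappa\tau+B=f_i(k)\le\hat f_i(|y|),$$
so its constraint is violated.

For any $U<\mathrm{OPT}_t$, the ellipsoid method therefore certifies that no dual solution has objective at most $U$, using polynomially many configurations [21]. By duality, (9) restricted to those configurations has value above $U$.

Let $U_0$ be the largest $f_i(1)$ among jobs whose worker fits on some server. Then $U_0\le\mathrm{OPT}_t\le|\mathcal I|\Gamma U_0$, and we may assume $U_0>0$. Try $U=U_0(1-\varepsilon/2)^{-j}$ for $j\ge-1$ throughout this range, abandoning a run if no violated constraint is found. Solve (9) over all generated configurations.

Choose $\delta$ in Theorem 3 so that the total failure probability is at most $\varepsilon/2$. The expected value is then at least $(1-\varepsilon/2)^2\,\mathrm{OPT}_t$. ∎

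**3) Rounding.** Define
$$\rho=\log_\sigma\frac{(1+2\Lambda n^2)\,n\,e^\Lambda}{\varepsilon},\qquad \rho_{\rm srv}=4+4\log_2\frac{3nd}{\varepsilon}.$$
We have $\ln\sigma\ge1/(5J)$ and $\Lambda=O(\log n)$. Hence $\rho=O(\log\Gamma\log n)$.

> **Algorithm 2: Per-Slot Allocation.** Compute $q$ by Lemma 6. Each job then independently selects at most one configuration, in one of two modes.
>
> *Strict mode.* Select $R$ with probability $q_{iR}/(4d)$. Remove job $i$'s workers from server $s$ if the selected configurations of the other jobs demand more than $C_s^r/2$ there for some $r$. All removals are simultaneous.
>
> *Relaxed mode.* Select $R$ with probability $q_{iR}$. Multiply its worker counts by four, and remove any workers in excess of $N_i$.
>
> In either mode, output the empty allocation if link overload exceeds $\rho$ or server overload exceeds $\rho_{\rm srv}$.

**Lemma 7.** *Strict mode respects all server capacities and has expected gain at least $\mathrm{OPT}_t/(60d)$. Relaxed mode has expected gain at least $(1-3\varepsilon)\mathrm{OPT}_t$.*

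*Proof.* Fix $q$, and condition on job $i$ selecting $R=(y,W)$. Let $X_e$ be the total relative load of the other jobs on link $e$. In either mode, independence, (8) and (9) give
$$\mathbb E[\sigma^{X_e}]\le\prod_{i'\ne i}\Big(1+\sum_{R'}q_{i'R'}g_e(R')\Big)\le e^\Lambda.$$
Combine Markov's inequality with the second part of (8), and take a union bound over links. Link overload exceeds $\rho$ with conditional probability at most $\varepsilon$.

*Strict mode.* If only one job remains on a server, it fits. If two jobs $i_1,i_2$ remain, the demand excluding $i_1$ and the demand excluding $i_2$ are each at most $C_s^r/2$. So the total is at most $C_s^r$.

The other jobs have expected demand at most $C_s^r/(4d)$. By Markov's inequality and a union bound over resources, a given worker of job $i$ is removed with probability at most $1/2$. It therefore appears in the output with probability at least $1/2-\varepsilon\ge1/3$.

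Concavity gives $f_i(k')\ge k'f_i(|y|)/|y|$ for $k'\le|y|$. The job's conditional expected gain is thus at least $f_i(|y|)/3\ge\hat f_i(|y|)/12$. The total expected gain is at least
$$\frac{1-\varepsilon}{48d}\,\mathrm{OPT}_t\ge\frac{\mathrm{OPT}_t}{60d}.$$

*Relaxed mode.* Fix $s$ and $r$ with $C_s^r>0$. Before multiplication by four, the other jobs' demand divided by $C_s^r$ is a sum $X$ of independent variables in $[0,1]$, with $\mathbb E[X]\le1$. Hence $\mathbb E[2^X]\le e<3$.

By Markov's inequality and a union bound, server overload exceeds $\rho_{\rm srv}$ with conditional probability at most $\varepsilon$. So job $i$ gains $\hat f_i(|y|)$ with conditional probability at least $1-2\varepsilon$. Lemma 6 completes the proof. ∎

Combining Lemmas 2 and 7, and rescaling $\varepsilon$, gives our main result.

**Theorem 8 (Competitive Ratio).** *In the model of Section IV, on every directed substrate, running Algorithm 2 in each slot takes polynomial time and always has link overload $O(\log\Gamma\log n)$. Moreover:*

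*(a) in strict mode, it respects all server capacities and is $1/(60d+1)$-competitive;*

*(b) in relaxed mode, for every fixed $\varepsilon>0$, it has server overload $O(\log(nd))$ and is $(1/2-\varepsilon)$-competitive.*

The scheduler does not need to know $T$. Overload can also be exchanged for slower communication.

**Corollary 9 (No Violation).** *Suppose that, for any $\rho\ge1$, job $i$ can run with bandwidth $b_i/\rho$ at efficiency at least $\zeta_i/\rho$. Then there is a randomized polynomial-time scheduler that violates no capacity and is $\Omega(1/(d\log\Gamma\log n))$-competitive against the optimum with bandwidths $b_i$.*

*Proof.* Use strict mode and divide every reservation by $\rho$. Concavity gives $\mu_i(\zeta_iZ_i/\rho)\ge\mu_i(\zeta_iZ_i)/\rho$. ∎

The hypothesis holds when efficiency is the reciprocal of the iteration time described in Section III.

## VI. The Necessity of Link Overload

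We use the following result of Guruswami and Talwar [11], which also appears in [12].

**Routing hardness.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. There are constants $\alpha_0,\beta_0>0$ with the following property. Let $1\le c(N)\le\alpha_0\log N/\log\log N$. Consider $N$-vertex directed graphs with source–sink pairs that can all be connected by edge-disjoint paths. No randomized polynomial-time algorithm routes an $N^{-\beta_0/c}$ fraction of the pairs with congestion $c$ on every such instance.*

This does not immediately apply to rings. The links needed to close rings create new routes, and concave utilities reward partial rings. Our reduction chains many copies of a routing instance so that a ring which leaves its intended route must start a new lap before it can rejoin that route.

**Theorem 10 (Overload Lower Bound).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(n^{O(\log\log n)})$. There are constants $\alpha,\beta>0$ such that the following holds. Consider a randomized polynomial-time scheduler that respects server capacities and has link overload $\rho$, where $1\le\rho\le\alpha\log n/\log\log n$. Then:*

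*(a) it cannot guarantee an $n^{-\beta/\rho}$ fraction of the optimal utility;*

*(b) it cannot guarantee any constant fraction, even if $\Gamma\le\log n$.*

*Both statements hold for $T=1$, $d=2$, linear utilities, and $b_i=c_e=1$.*

*Proof.* Let $H$ be an $N$-vertex routing instance whose pairs $(s_j,t_j)$, $j=1,\dots,k$, can all be routed disjointly. For $\delta\in(0,1)$ and an integer $c\ge1$, put
$$h=\lceil(c+1)/\delta\rceil,\qquad Q=hk^2+1,\qquad v_j=(j,j^2)\in\mathbb Z_Q^2.$$
For $m\le h$, these vectors satisfy
$$v_{j_1}+\dots+v_{j_m}=m\,v_j\quad\Longrightarrow\quad j_1=\dots=j_m=j. \tag{12}$$
Indeed, all coordinates involved are below $Q$, so the equality holds over the integers. It then gives $\sum_a(j_a-j)^2=0$.

*Construction.* Make a copy $H_{\ell,u}$ of $H$ for each layer $\ell=1,\dots,h$ and position $u\in\mathbb Z_Q^2$. There are $M=kQ^2$ jobs, indexed by $(u,j)$. Job $(u,j)$ owns servers $S_0(u,j),\dots,S_h(u,j)$, and we say that these servers have type $j$. Add the following links:

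- from $S_{\ell-1}(u,j)$ to the vertex $s_j$ of $H_{\ell,u+\ell v_j}$;
- from the vertex $t_j$ of that copy to $S_\ell(u,j)$;
- a *return link* from $S_h(u,j)$ to $S_0(u,j)$.

Number the jobs $1,\dots,M$. The worker demand of job $i$ and the capacity of each of its servers both equal $(i,M+1-i)$. A server can therefore host one worker of its owner and no other worker. Each job has $N_i=F_i=h+1$, and its utility is its number of workers.

*The optimum.* For each $j$, every copy of $H$ is attached to exactly one job of type $j$. Using the disjoint routing in every copy gives each job a ring through all its servers. Thus $\mathrm{OPT}=(h+1)M$. No allocation earns more, whatever its link overload.

*Extracting a routing.* Consider an allocation with link overload $c$. A closed walk through two different servers must use a return link. Cutting it at the return links gives *laps*, each of which contains exactly one server in every layer $0,\dots,h$. There are $M$ return links, so all jobs together have at most $cM$ laps.

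When a lap passes from one copy to the next through a server of type $j'$, its position increases by $v_{j'}$. Suppose a lap contains $S_\ell(u,j)$ and $S_{\ell'}(u,j)$, with $\ell<\ell'$. Its positions in layers $\ell+1$ and $\ell'$ differ by $(\ell'-\ell-1)v_j$. By (12), all intervening servers have type $j$, and hence belong to $(u,j)$. So a job's own servers occupy consecutive layers on each lap.

Call layer $\ell$ *served* for job $(u,j)$ if its walk contains an $s_j$–$t_j$ walk inside $H_{\ell,u+\ell v_j}$. On a lap, each of the job's own servers except the first immediately follows a served layer. Its number of workers is therefore at most
$$\#\{\text{served layers}\}+\max\{1,\#\{\text{laps}\}\}.$$

In each copy, the served jobs give a routing of distinct pairs of $H$ with congestion at most $c$. If every copy serves fewer than $\delta k$ pairs, the total utility is less than
$$\delta k\cdot hQ^2+(c+1)M\le2\delta\,\mathrm{OPT}.$$
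Thus any allocation with utility at least $2\delta\,\mathrm{OPT}$ yields a routing of a $\delta$ fraction of the pairs. A scheduler with expected utility at least $4\delta\,\mathrm{OPT}$ produces such an allocation with probability at least $2\delta$. Repetition amplifies this probability.

*Parameters.* We may assume $\beta_0\le1$. For $\delta\ge1/N$ and $c\le\log N$, the construction has polynomial size. Pad it with isolated nodes so that $n=N^a$ for a fixed integer $a$. Put $c=\lfloor\rho\rfloor$. Loads are integers, so overload $\rho$ means overload $c$. For sufficiently small $\alpha$, this $c$ lies in the range of the routing hardness result.

For (a), take $\delta=N^{-\beta_0/c}$ and $\beta=\beta_0/(2a)$. Then $\delta\to0$, so $n^{-\beta/\rho}\ge\sqrt\delta\ge4\delta$ for large $N$.

For (b), take $\delta$ to be a quarter of the claimed constant ratio. For large $N$, we have $\delta\ge N^{-\beta_0/c}$ and $\Gamma=h+1=O(c)\le\log n$.

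In both cases, the scheduler would contradict routing hardness. ∎

## VII. Conclusion

We showed that elastic RAR jobs with concave utilities can be scheduled online on any directed network with a competitive ratio independent of ring size, using link overload $O(\log\Gamma\log n)$. The main tool is a ring oracle that controls exponential moments of link usage. Under a standard complexity assumption, an efficient scheduler that respects server capacities needs nearly logarithmic overload to reach a constant ratio.

A factor $O(\log\Gamma\log\log n)$ remains between our overload bounds. The lower bound uses two resource types and heterogeneous servers, so it leaves the case of identical GPUs open. The upper bound does not cover the logarithmic, sigmoid or negative energy-cost utilities that also appear in [1]. We have not optimized the constants or evaluated the algorithm experimentally.
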